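# Optimal Orders of Approximation for Nonlinear Functional Differential Equation Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banks proved that semigroup approximations of certain nonlinear delay control systems converge uniformly on $L_2$-bounded sets of controls. We determine how fast such convergence can be. We work on a finite horizon, with $H^1$ initial data and locally Lipschitz systems that grow at most linearly in the control and have uniformly bounded trajectories. Suppose that the right side is locally Lipschitz in finitely many delayed values and in the $L_2$ history, and that the trajectory depends on the control. Then the least error in $R^n\times L_2$ attainable by an ordinary differential equation of dimension $d$ has exact order $d^{-1}$. A Legendre scheme attains this order, whereas the averaging scheme has exact order $d^{-1/2}$. We also find the sharp worst-case orders of the trajectory error in three classes of systems. In two of them, a new adaptive scheme gains half an order over every linear scheme.

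**Keywords:** Functional differential equations, nonlinear control systems, rates of convergence, adaptive approximation, lower bounds.

## 1. Introduction

Our aim is to find the accuracy with which a nonlinear functional differential equation (FDE) control system can be replaced by an ordinary differential equation (ODE) of given dimension, when one ODE must serve for all controls in a ball of $L_2$. Banks (Ref. 1, Theorem 3.1) showed that a convergent approximation of the semigroup of the linear part yields approximate states that converge in $Z=R^n\times L_2$, uniformly in the control. His theorem gives no rate. As he points out, it also excludes discrete delays from the nonlinear terms.

In section 2 we state our standing hypotheses and introduce three nested classes of systems. Class I consists of systems that are locally Lipschitz in the supremum norm. Class II allows finitely many constant discrete delays, together with distributed delays, anywhere in the equation. It contains all the systems of Ref. 1. In class III the delayed terms enter smoothly and are not coupled to the control.

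In section 3 we extend Banks's theorem to class I by inserting a local average in his scheme, and we then derive rates for three particular schemes. Section 4 supplies matching lower bounds. For the error in $x(t)$, uniform in time and in the control, the orders in terms of the dimension $d$ are as follows.

| | Averaging scheme | Best linear scheme (Legendre) | Best ODE of any kind (adaptive) |
|---|---|---|---|
| Class I | $d^{-1/4}$ | $d^{-1/2}$ | $d^{-1}$ |
| Class II | $d^{-1/2}$ | $d^{-1}$ | $d^{-1}$ |
| Class III | $d^{-3/4}$ | $d^{-3/2}$ | $d^{-2}$ |

Each entry is an upper bound for every system in the class and a lower bound for some system in it. A scheme is called linear if its state depends affinely on the control for as long as the FDE is linear. For the error in $Z$, which is the quantity in Banks's theorem, the second row is exact for *every* class II system whose trajectory depends on the control.

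The averaging scheme goes back to Krasovskii and Repin (Refs. 2 and 3), and its smoothing of signals on the time scale $d^{-1/2}$ is classical. Its semigroup theory is in Ref. 4. Convergence theorems for particular schemes applied to nonlinear equations, some allowing discrete delays and controls, are in Refs. 5–7. Chekroun, Kröner and Liu (Ref. 8) bound the errors of a Galerkin scheme by projection residuals, and leave open whether these decay uniformly in the control. Ref. 9 proves universal approximation theorems for path-dependent controlled equations.

Rates for linear equations and for approximating optimal controls appear in Refs. 10–13. The closest precedent for optimality is the work of Glover, Lam and Partington (Ref. 14) on best rational approximation of the transfer functions of linear delay systems. To our knowledge, the sharp control-uniform orders for nonlinear systems, the lower bounds against arbitrary nonlinear ODEs, and the adaptive scheme are new.

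Several tools are borrowed. Our Legendre scheme is the upwind discontinuous Galerkin method, a relative of the schemes in Refs. 11 and 12. Its projection and reconstruction are standard (Refs. 15 and 16). The adaptive scheme realizes by an ODE the idea of equidistributing variation, familiar from free-knot approximation (Ref. 17). The antipodal and trace arguments of section 4 come from the theory of widths (Refs. 18 and 19).

We write $x_t(\theta)=x(t+\theta)$ for $-r\le\theta\le0$. The space $\mathscr C=C([-r,0],R^n)$ has norm $|\cdot|_\infty$, the space $L_2^n(-r,0)$ has norm $|\cdot|_2$, and $Z=R^n\times L_2^n(-r,0)$. For functions of $(t,\theta)$, a dot denotes $\partial_t$, a prime denotes $\partial_\theta$, and $q(t)=q(t,\cdot)$. The map $\mathrm{sat}_R$ is the nearest-point projection of $R^n$ onto the closed ball of radius $R$. Positive constants $c,C$ may depend on the system, the initial function, the horizon and the control bound. They never depend on the individual control, the index $N$ or the dimension $d$.

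## 2. Formulation of the FDE Control System and Its Models

We consider

$$\dot x(t)=f(t,x_t,u(t)),\quad t\in[0,t_1],\qquad x_0=\phi\in H^1(-r,0).\tag{1}$$

The control ranges over the closed ball $\mathscr U$ of radius $\rho>0$ about the origin in $L_2^m(0,t_1)$. We put $z(t;u)=(x(t;u),x_t(u))$ and assume the following throughout.

**(H1)** The map $f:[0,t_1]\times\mathscr C\times R^m\to R^n$ is continuous.

**(H2)** For each $R$ there is $c_R$ such that, whenever $|\psi|_\infty,|\chi|_\infty\le R$,
$$|f(t,\psi,v)|\le c_R(1+|v|),\qquad |f(t,\psi,v)-f(t,\chi,v)|\le c_R(1+|v|)\,|\psi-\chi|_\infty .$$

**(H3)** The solutions $x(\cdot;u)$, $u\in\mathscr U$, exist on $[0,t_1]$ and are uniformly bounded.

These systems form **class I**. Given delays $0=r_0<r_1<\dots<r_\nu=r$, let
$$|\psi|_*=|\psi|_2+\sum_{i=0}^\nu|\psi(-r_i)|.$$
A system is of **class II** if (H2) holds with $|\psi-\chi|_*$ in place of $|\psi-\chi|_\infty$. It is of **class III** if, in addition,

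$$f(t,\psi,v)=g(t,\Lambda\psi)+b(t,\psi(0),v),\tag{2}$$

where $g$ is $C^2$ and

$$\Lambda\psi=\sum_{i=0}^\nu A_i\psi(-r_i)+\int_{-r}^0D(\theta)\psi(\theta)\,d\theta .\tag{3}$$

Here the matrices may be rectangular, and $D$ is bounded and measurable. In class I we may take $\nu=1$.

**Remark 2.1.** By Gronwall's inequality, (H3) holds if $|f|\le C(1+|v|)(1+|\psi|_\infty)$. The systems of Ref. 1 satisfy this bound and are of class II. Their hypothesis (H4), a Lipschitz condition in the control, is not needed here. Class I also admits continuously time-varying delays and maxima over the history.

A *model of dimension $d$* is an ODE $\dot w=\mathscr F(t,w,u(t))$ in $R^d$ with a fixed initial state, together with outputs $\hat x(t)\in R^n$ and $\hat z(t)\in Z$. The outputs may be arbitrary functions of $(t,w(t))$. We require only two things:

- For each $u\in\mathscr U$ there is a unique solution on every interval $[0,t]$, $t\le t_1$.
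- The state $w(t)$ is continuous in $u\in\mathscr U$ when $u$ is restricted to a finite-dimensional space of step functions.

The errors of a model are
$$E_x=\sup_{u\in\mathscr U,\ t\le t_1}|\hat x(t;u)-x(t;u)|,\qquad E_z=\sup_{u\in\mathscr U,\ t\le t_1}|\hat z(t;u)-z(t;u)|_Z .$$

The models we construct have a special form. A *memory* is an ODE $\dot w=G(w,y(t))$ with a fixed initial state, together with a readout $q(t)=\Phi(w(t),y(t))\in\mathscr C$. We require that $G$ and $\Phi$ be locally Lipschitz, that $q(t,0)=y(t)$, and that solutions exist on $[0,t_1]$ for every continuous input $y$.

Choose $R$ so that $|x(t;u)|\le R-1$ on $[-r,t_1]$ for all $u\in\mathscr U$, and put $\tilde f(t,\psi,v)=f(t,\mathrm{sat}_R\circ\psi,v)$. Then $\tilde f$ satisfies (H2) globally, with $|\cdot|_*$ in class II. A memory defines the model

$$\dot y=\tilde f(t,\Phi(w,y),u),\qquad \dot w=G(w,y),\qquad y(0)=\phi(0),\tag{4}$$

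with outputs $\hat x=y$ and $\hat z=(y,q)$. If (1) is affine in the control, so is (4).

Since $|\dot y|\le c_R(1+|u|)$, the solution of (4) exists on $[0,t_1]$. Extended by $\phi$, its component $y$ lies in
$$\mathscr Y=\{y\in H^1(-r,t_1):\ y_0=\phi,\ \sup|y|\le K,\ \|\dot y\|_{L_2}\le K\},$$
where $K$ depends neither on the memory nor on $u$.

For an arbitrary input $y\in\mathscr Y$, put $e(t)=q(t)-y_t$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the respective suprema over $\mathscr Y$ of
$$\sup_t|e(t)|_\infty,\qquad \sup_t|e(t)|_2+\Big(\int_0^{t_1}|e(t)|_*^2\,dt\Big)^{1/2},\qquad \sup_t\Big|\int_0^t\Lambda e(s)\,ds\Big| .$$
The last is used only in class III.

**Lemma 2.1.** *For the model (4), with constants independent of the memory:*

*(a) In class I, $E_x+E_z\le C\varepsilon_1$. If $\varepsilon_1$ is small enough, $\tilde f$ may be replaced by $f$ without changing the solutions.*

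*(b) In class II, $E_x+E_z\le C\varepsilon_2$.*

*(c) In class III, $E_x\le C(\varepsilon_3+\varepsilon_2^2)$ if $\varepsilon_1$ is small enough.*

**Proof:** Put
$$\varrho(t)=\int_0^t[\tilde f(s,q(s),u(s))-\tilde f(s,y_s,u(s))]\,ds .$$
Since $x$ also solves (1) with $\tilde f$ in place of $f$,
$$|y(t)-x(t)|\le|\varrho(t)|+\int_0^tc_R(1+|u(s)|)\,|y_s-x_s|_\infty\,ds .$$
Gronwall's inequality gives $\sup|y-x|\le C\sup|\varrho|$. In class I we have $|\varrho|\le C\varepsilon_1$. In class II the Cauchy–Schwarz inequality gives $|\varrho|\le C\varepsilon_2$.

Since $q(t)-x_t=e(t)+(y_t-x_t)$, the estimates in (a) and (b) follow. We also obtain $|q(t)-x_t|_\infty\le C\varepsilon_1$, so $q$ and $y$ are bounded by $R$ when $\varepsilon_1$ is small. The truncation is then inactive.

In that case, and in class III, the terms containing $b$ cancel in $\varrho$ because $e(s,0)=0$. By Taylor's formula,
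$$\varrho(t)=\int_0^t\partial_2g(s,\Lambda y_s)\,\Lambda e(s)\,ds+O(\varepsilon_2^2).$$
The function $s\mapsto\partial_2g(s,\Lambda y_s)$ has supremum and total variation at most $C$, since $\|\dot y\|_{L_1}\le C$. Integration by parts bounds the integral by $C\varepsilon_3$. ∎

## 3. Approximation and Rates of Convergence

We begin with general semigroup schemes. For $(\eta,\psi)\in Z$, extend $\psi$ by the value $\eta$ to $\theta>0$, and define $\mathscr M_\kappa:Z\to\mathscr C$ by
$$\mathscr M_\kappa(\eta,\psi)(\theta)=\frac1\kappa\int_\theta^{\theta+\kappa}\psi(s)\,ds .$$
Then $\mathscr M_\kappa(\eta,\psi)(0)=\eta$. The Cauchy–Schwarz inequality gives

$$|\mathscr M_\kappa(\eta,\psi)|_\infty\le|\eta|+\kappa^{-1/2}|\psi|_2,\qquad |\mathscr M_\kappa(\psi(0),\psi)-\psi|_\infty\le\kappa^{1/2}|\psi'|_2,\tag{5}$$

the second for $\psi\in H^1$.

Write $f=L+F$, where $L:\mathscr C\to R^n$ has the form (3) with a kernel in $L_2$. Let $S(t)$ be the solution semigroup of $\dot x=Lx_t$ on $Z$. Put $z_0=(\phi(0),\phi)$ and $B\eta=(\eta,0)$.

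Suppose that $S^N(t)$ are $C_0$-semigroups with $S^N(t)z\to S(t)z$ uniformly on $[0,t_1]$ for each $z\in Z$. Suppose also that $z_0^N\to z_0$ and that linear maps $B^N:R^n\to Z$ converge to $B$. Ref. 1 has $B^N=B$. By the uniform boundedness principle,
$$\lambda_N:=\sup_t|S^N(t)z_0^N-S(t)z_0|+\Big(\int_0^{t_1}\|S^N(t)B^N-S(t)B\|^2dt\Big)^{1/2}\to0 .$$
With $\tilde F$ the truncation of $F$, consider

$$z^N(t)=S^N(t)z_0^N+\int_0^tS^N(t-s)B^N\tilde F(s,\mathscr M_\kappa z^N(s),u(s))\,ds .\tag{6}$$

**Theorem 3.1.** *For a system of class I and $0<\kappa\le1$, equation (6) has a unique continuous solution, and*
$$\sup_{u\in\mathscr U,\ t\le t_1}|z^N(t;u)-z(t;u)|\le C(\lambda_N\kappa^{-1/2}+\kappa^{1/2}).$$
*In particular, if $0<\lambda_N\le1$, the choice $\kappa=\lambda_N$ gives the bound $C\lambda_N^{1/2}$.*

**Proof:** For fixed $\kappa$, the nonlinearity in (6) is globally Lipschitz on $Z$ with an integrable coefficient. Picard iteration therefore gives existence and uniqueness.

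The function $\omega=\tilde F(\cdot,\mathscr M_\kappa z^N,u)$ satisfies $\|\omega\|_{L_2}\le C$. Let $y$ solve $\dot y=Ly_t+\omega$, $y_0=\phi$, so that $\|y\|_{H^1}\le C$. The variation of constants formula (Ref. 4) reads
$$(y(t),y_t)=S(t)z_0+\int_0^tS(t-s)B\omega(s)\,ds .$$
Hence $|z^N(t)-(y(t),y_t)|\le C\lambda_N$. By (5),
$$|\mathscr M_\kappa z^N(t)-y_t|_\infty\le C(\lambda_N\kappa^{-1/2}+\kappa^{1/2}).$$
Since $\dot x=Lx_t+\tilde F(t,x_t,u)$, the Gronwall argument of Lemma 2.1 gives the same bound for $\sup|y-x|$. ∎

We next describe two linear memories. Let $N\ge2$, and divide $[-r,0]$ into cells $I_j=[\theta_j,\theta_{j-1}]$, with $\theta_0=0$, in one of the following ways.

**(A)** *Averaging.* Each interval $[-r_i,-r_{i-1}]$ is cut into $N$ equal cells. Put $k=1$ and $\delta=N^{-1/2}$.

**(L)** *Legendre.* Each interval $[-r_i,-r_{i-1}]$ is one cell. Put $k=N$ and $\delta=N^{-1}$.

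Let $V_l$ be the space of $R^n$-valued functions that are polynomials of degree at most $l$ on each cell, with $V_{-1}=\{0\}$. Let $W=V_k\cap\mathscr C$, and let $\Pi$ be the orthogonal projection onto $V_{k-1}$. For $\psi\in\mathscr C$, let $\mathscr R\psi\in V_{k-1}$ agree with $\psi$ at the left end of each cell and satisfy $\psi-\mathscr R\psi\perp V_{k-2}$.

The map $q\mapsto(q(0),\mathscr Rq)$ is a bijection from $W$ onto $R^n\times V_{k-1}$. Indeed, the dimensions agree. An element of the kernel vanishes at all nodes, so on $I_j$ it equals $(\theta-\theta_j)(\theta_{j-1}-\theta)s(\theta)$ with $\deg s\le k-2$. It is orthogonal to $s$, so $s=0$.

The memory has state $p(t)\in V_{k-1}$ and readout $q(t)\in W$, determined by

$$\dot p=q',\qquad \mathscr Rq=p,\qquad q(t,0)=y(t).\tag{7}$$

We take $p(0)=\Pi\phi$ in case (A) and $p(0)=\mathscr R\phi$ in case (L). The model (4) has dimension $n(\nu N+1)$. In case (A), $q$ is a polygon whose nodal values obey the usual equations $\dot w_j=(w_{j-1}-w_j)/|I_j|$.

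For $q\in W$, let $[q]_j$ denote the value of $(q-\mathscr Rq)|_{I_j}$ at the right end of $I_j$.

**Lemma 3.1.** *(a) For $\psi\in H^1$, with distances taken in $L_2$,*

$$|\psi-\mathscr R\psi|_2\le CN^{-1}\operatorname{dist}(\psi',V_{k-2})\le CN^{-1}|\psi'|_2 .\tag{8}$$

*In case (L), also $\operatorname{dist}(\psi,V_{k-2})\le CN^{-1}|\psi'|_2$. In both cases, $|\psi-\mathscr R\psi|_2\le C\delta^2\|\psi\|_{H^2}$ for $\psi\in H^2$.*

*(b) Define $\mathscr I\psi\in W$ by $(\mathscr I\psi)(0)=\psi(0)$ and $(\mathscr I\psi)'=\Pi\psi'$. Then $\mathscr I\psi=\psi$ at the nodes, and $\mathscr R\mathscr I\psi=\mathscr R\psi$.*

*(c) Suppose that $q\in L_2(0,t_1;W)$, that $p=\mathscr Rq$ is absolutely continuous, and that $\dot p=q'+\omega$. Then*

$$\sup_t|p|_2^2+\max_j\int_0^{t_1}|q(t,\theta_j)|^2dt+\int_0^{t_1}\sum_j|[q]_j|^2dt\le C\Big(|p(0)|_2^2+\int_0^{t_1}\big(|q(t,0)|^2+|\omega|_2^2\big)dt\Big).\tag{9}$$

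**Proof:** (a) On the reference cell $[-1,1]$, expand $\psi'=\sum b_jP_j$ in Legendre polynomials. Then
$$\psi-\mathscr R\psi=b_{k-1}\frac{P_k+P_{k-1}}{2k-1}+\sum_{j\ge k}b_j\frac{P_{j+1}-P_{j-1}}{2j+1}.$$
Indeed, the right side vanishes at $-1$, is orthogonal to polynomials of degree at most $k-2$, and differs from $\psi$ by a polynomial of degree at most $k-1$. Its squared norm is at most $Ck^{-2}\sum_{j\ge k-1}|b_j|^2\|P_j\|^2$. Scaling gives (8), because $|I_j|/k\le C/N$.

The same argument with $k-1$ in place of $k$ gives the second assertion. The third follows from the first two.

(b) The function $(\mathscr I\psi-\psi)'$ is orthogonal to $V_{k-1}$. Testing with piecewise constants gives the nodal identities. Integration by parts then gives $\mathscr I\psi-\psi\perp V_{k-2}$.

(c) On $I_j$ we have $\int q\cdot p'=\int p\cdot p'$, and $p=q$ at the left end. Integration by parts yields
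$$2\int_{I_j}q'\cdot p=|q(t,\theta_{j-1})|^2-|q(t,\theta_j)|^2-|[q]_j|^2 .$$
Summing over the first $i$ cells, we obtain
$$\frac d{dt}\int_{\theta_i}^0|p|^2d\theta+|q(t,\theta_i)|^2+\sum_{j\le i}|[q]_j|^2\le|q(t,0)|^2+2|\omega|_2|p|_2 .$$
Taking all cells and using Gronwall's inequality bounds $\sup|p|_2$. Integration in $t$ then bounds the other terms. ∎

**Lemma 3.2.** *Let $l\in\{1,2\}$ and $y\in H^l(-r,t_1)$. Let $p,q$ solve (7) with any initial state. Then*

$$\sup_t|p(t)-y_t|_2+\max_j\|q(\cdot,\theta_j)-y(\cdot+\theta_j)\|_{L_2(0,t_1)}\le C\big(|p(0)-y_0|_2+\delta^l\|y\|_{H^l}\big).\tag{10}$$

**Proof:** Extend $y$ boundedly to $H^l(R)$. Write $y=a+y^\sharp$, where $a$ is the part of $y$ with Fourier frequencies of modulus at most $\Omega=1/(2r\delta)$. Then $\|y^\sharp\|_{L_2(R)}\le C\delta^l\|y\|_{H^l}$. We claim that
$$|a_t-\mathscr Ra_t|_2+|a_t'-\mathscr Ra_t'|_2\le C\delta^l\|y\|_{H^l}.$$

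In case (A), the left side is at most $C\delta^2\|a\|_{H^2}\le C\delta^2(1+\Omega)^{2-l}\|y\|_{H^l}$, by (8).

In case (L), we have $\sup|a^{(j)}|\le C\Omega^{j+1/2}\|y\|_{H^l}$, with $C$ independent of $j$. Apply Taylor's formula at the midpoint of each cell and use $r\Omega/2=N/4$. For $i=1,2$ this gives
$$\operatorname{dist}(a_t^{(i)},V_{N-2})\le CN^{5/2}\frac{(N/4)^{N-1}}{(N-1)!}\|y\|_{H^l}\le CN^{5/2}(3/4)^N\|y\|_{H^l}.$$
The claim again follows from (8).

Now put $\tilde q=q-\mathscr Ia_t$. By Lemma 3.1(b),
$$\mathscr R\tilde q=p-\mathscr Ra_t,\qquad \tilde q(t,0)=y^\sharp(t),\qquad \frac d{dt}\mathscr R\tilde q=\tilde q'+\Pi(a_t'-\mathscr Ra_t').$$
Moreover,
$$p-y_t=\mathscr R\tilde q-(a_t-\mathscr Ra_t)-y^\sharp_t,\qquad q(t,\theta_j)-y(t+\theta_j)=\tilde q(t,\theta_j)-y^\sharp(t+\theta_j).$$
Applying (9) to $\tilde q$ proves (10). ∎

**Lemma 3.3.** *The memories (A) and (L) satisfy $\varepsilon_1\le C\delta^{1/2}$, $\varepsilon_2\le C\delta$ and $\varepsilon_3\le C\delta^{3/2}$. For every $y\in\mathscr Y$ they also satisfy*

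$$\sup_t|q'(t)|_2^2+\int_0^{t_1}\sum_j|[\dot q]_j|^2dt\le C .\tag{11}$$

**Proof:** In both cases $|p(0)-\phi|_2\le C/N$ by (8), and $|q'(0)|_2\le C|\phi'|_2$. In case (L) the latter holds because $q(0)=\mathscr I\phi$. In case (A) it holds because the cells have comparable lengths, and consecutive nodal values differ by at most the integral of $|\phi'|$ over two adjacent cells.

The pair $(\dot p,\dot q)$ solves (7) with input $\dot y$, and $\dot p=q'$. Thus (9) gives (11). By (8), $|q-p|_2\le C/N$, and Lemma 3.2 with $l=1$ gives $\varepsilon_2\le C\delta$. Since $e(t,0)=0$,
$$|e(t)|_\infty^2\le2|e(t)|_2\,|e'(t)|_2\le C\delta .$$

To estimate $\varepsilon_3$, we integrate the memory in time. Put
$$Y(s)=\int_0^sy,\qquad Q(t,\theta)=\int_0^\theta p(0,s)\,ds+\int_0^tq(s,\theta)\,ds,\qquad \mathscr E(t)=Q(t)-Y_t .$$
Then $Q(t)\in W$, $Q(t,0)=Y(t)$, and $\frac d{dt}\mathscr RQ=p=Q'$. So $(\mathscr RQ,Q)$ solves (7) with input $Y$, and $\|Y\|_{H^2}\le C$. Also
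$$\dot{\mathscr E}=e,\qquad \mathscr E(t,0)=0,\qquad |\mathscr E'(t)|_2=|p(t)-y_t|_2\le C\delta .$$
By Lemma 3.1(a),
$$|Q-\mathscr RQ|_2\le|\mathscr E-\mathscr R\mathscr E|_2+|Y_t-\mathscr RY_t|_2\le C\delta^2 .$$

Next, $|\mathscr E(0)|_2\le C\delta^2$. In case (A) this follows from $|\mathscr E'(0)|_2\le C/N$. In case (L), put $\chi(\theta)=\int_{-r}^\theta\mathscr E(0,s)\,ds$. Since $\mathscr E'(0)=\mathscr R\phi-\phi$ is orthogonal to $V_{k-2}$,
$$|\mathscr E(0)|_2^2=-\langle\mathscr E'(0),\chi\rangle\le CN^{-1}\operatorname{dist}(\chi,V_{k-2})\le CN^{-2}|\mathscr E(0)|_2 .$$

Lemma 3.2 with $l=2$ now gives $|\mathscr E(t)|_2\le C\delta^2$ for all $t$. Hence $|\mathscr E|_\infty^2\le2|\mathscr E|_2|\mathscr E'|_2\le C\delta^3$. Finally, $\int_0^t\Lambda e=\Lambda(\mathscr E(t)-\mathscr E(0))$. ∎

Lemmas 2.1 and 3.3 give the upper bounds in the first two columns of the table.

**Theorem 3.2.** *Let $\delta=N^{-1/2}$ for the averaging model and $\delta=N^{-1}$ for the Legendre model. For all large $N$ the truncation in (4) is inactive, and*

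- *in class I, $E_x+E_z\le C\delta^{1/2}$;*
- *in class II, $E_x+E_z\le C\delta$;*
- *in class III, $E_x\le C\delta^{3/2}$.*

**Remark 3.1.** In the averaging equations of Ref. 1, the $L_2$ argument of the nonlinearity and the output are the step function $p$ rather than the polygon $q$. We have $\sup|p|\le|q|_\infty$ and $|p-q|_2\le C/N$, so this change adds at most $C/N$ to $\varrho$ in Lemma 2.1 and to the output. Theorem 3.2, and Theorem 4.1(b) below, therefore hold for that version as well.

We turn to a nonlinear memory. It stores averages of the input over time cells that shorten when the input varies rapidly. Put
$$\Sigma=r+t_1+K(r+t_1)^{1/2},\qquad h=\Sigma/N,\qquad \kappa=h^2,\qquad \chi_j(\sigma)=(1-|\sigma/h-j|)^+ .$$
The state consists of $\xi,\mu_0,\dots,\mu_N\in R^n$ and $\sigma,\tau_0,\dots,\tau_N\in R$, governed by

$$\dot\xi=\frac{y-\xi}\kappa,\qquad \dot\sigma=1+\frac{|y-\xi|}\kappa,\qquad \dot\tau_j=\chi_j(\sigma),\qquad \dot\mu_j=\chi_j(\sigma)\,y .\tag{12}$$

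To obtain the state at $t=0$, run (12) on $[-r,0]$ with input $\phi$, starting from $\xi=\phi(-r)$ and all other variables zero.

For the readout, lay intervals of lengths $\tau_0^+,\dots,\tau_N^+$ side by side from left to right, ending at $\theta=0$. Let $p$ equal $v_j=\mathrm{sat}_K(\mu_j/\tau_j)$ on the $j$th interval and zero elsewhere, with $v_j=0$ if $\tau_j\le0$. Restrict $p$ to $[-r,0]$ and put $q=\mathscr M_\kappa(y,p)$.

This readout is Lipschitz. The vector $\tau_j^+v_j$ is the projection of $\mu_j$ onto the ball of radius $K\tau_j^+$, so it is Lipschitz in the state. For two states,
$$\tau_j^+|v_j-\tilde v_j|\le|\tau_j^+v_j-\tilde\tau_j^+\tilde v_j|+K|\tau_j-\tilde\tau_j| .$$
The endpoints of the intervals are also Lipschitz, and $|v_j|\le K$. Hence $p$ is Lipschitz as an element of $L_1$, and $q$ is Lipschitz as an element of $\mathscr C$.

We call the resulting model (4) the *adaptive model*. Its dimension is $2n+1+(n+1)(N+1)$.

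**Lemma 3.4.** *For all large $N$, the memory (12) satisfies $\varepsilon_1+\varepsilon_2\le C/N$ and $\varepsilon_3\le C/N^2$.*

**Proof:** Let $y\in\mathscr Y$, and take $N$ so large that $h\le1$ and $3h<r_1$. From
$$y(s)-\xi(s)=\int_{-r}^s\exp(-(s-a)/\kappa)\,\dot y(a)\,da$$
we obtain $|y-\xi|\le Kh$ and $\|\dot\xi\|_{L_1}\le\|\dot y\|_{L_1}$. Since $\dot\sigma=1+|\dot\xi|$, it follows that $0\le\sigma\le Nh$ on $[-r,t_1]$. Thus $\sum_j\chi_j(\sigma)=1$ there.

Continue $\sigma$ beyond $t_1$ with slope one. Define $s_j$ by $\sigma(s_j)=jh$ for $j\ge0$, and put $s_{-1}=-r$. The interval $[s_{j-1},s_{j+1}]$ has length at most $2h$. On its part in $[-r,t_1]$ the variation of $\xi$ is at most $2h$, so the oscillation of $y$ is at most $2(1+K)h$.

Fix $t\in[0,t_1]$ and put
$$\omega_j=\sum_{i\le j}\chi_i(\sigma),\qquad T_j=-r+\sum_{i\le j}\tau_i(t)=-r+\int_{-r}^t\omega_j,\qquad T_{-1}=-r .$$
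The weight $\omega_j$ takes values in $[0,1]$, equals one before $s_j$, and vanishes after $s_{j+1}$. Therefore
$$\min(s_j,t)\le T_j\le\min(s_{j+1},t),\qquad T_N=t .$$

Let $\bar y^t=\mu_j(t)/\tau_j(t)$ on each nonempty interval $[T_{j-1},T_j)$. This value is a weighted mean of $y$ over $[s_{j-1},\min(s_{j+1},t)]$, an interval that contains $[T_{j-1},T_j)$. So the saturation is inactive, $p(t,\theta)=\bar y^t(t+\theta)$, and the first of the following bounds holds on $[-r,t)$:

$$|\bar y^t(s)-y(s)|\le Ch,\qquad \Big|\int_{-r}^s(\bar y^t-y)\Big|\le Ch^2 .\tag{13}$$

For the second, note that
$$\int_{-r}^{T_j}(\bar y^t-y)=\int_{-r}^t(\omega_j-1_{[-r,T_j]})\,y .$$
The weight on the right has integral zero, has modulus at most one, and vanishes outside $[s_j,s_{j+1}]$. The right side is therefore $O(h^2)$. Consecutive points $T_j$ are at most $2h$ apart, so the first bound extends this estimate to all $s$.

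From (5) and (13) we get $\varepsilon_1\le Ch$, and hence $\varepsilon_2\le Ch$.

Now suppose that $s\le t-2h$ lies in $[T_{j-1},T_j)$. Then $s_{j+1}\le s_{j-1}+2h\le t$, so the variables $\tau_i,\mu_i$ with $i\le j$ do not change after time $t$. Thus $\bar y^t=\bar y^{t_1}$ on $[-r,t-2h]$. For $\theta\le-3h$ and every $t$, it follows that
$$e(t,\theta)=\frac1\kappa\int_0^\kappa\Big[(\bar y^{t_1}-y)(t+\theta+a)+\big(y(t+\theta+a)-y(t+\theta)\big)\Big]da .$$
Integrate in time. The first term contributes $O(h^2)$ by (13), and the second contributes at most $2K\kappa$. Hence $|\int_0^te(s,\theta)\,ds|\le Ch^2$ for $\theta\le-3h$.

This range includes every nonzero discrete delay, and $e(s,0)=0$. The rest of $\Lambda e$ is an integral of a bounded kernel over $(-3h,0)$, which is $O(h\varepsilon_1)=O(h^2)$. ∎

Lemmas 2.1 and 3.4 give the upper bounds in the last column.

**Theorem 3.3.** *For the adaptive model and all large $N$, the truncation in (4) is inactive. In class I, $E_x+E_z\le C/N$. In class III, $E_x\le C/N^2$.*

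**Remark 3.2.** These estimates pass to optimal control problems without convexity assumptions. Let $J(u)=\mathscr J(x(\cdot;u),u)$ be bounded below on a nonempty subset of $\mathscr U$. Suppose that $\mathscr J(\cdot,u)$ is Lipschitz on bounded subsets of $C([0,t_1],R^n)$, uniformly in $u$. Let $J^N$ be the same cost evaluated on a model from Theorem 3.2 or 3.3. Then $\sup|J^N-J|\le CE_x$. The optimal values therefore differ by at most $CE_x$, and every $\epsilon$-minimizer of $J^N$ is an $(\epsilon+2CE_x)$-minimizer of $J$.

## 4. Lower Bounds and Examples

We use the Borsuk–Ulam theorem: a continuous map from the sphere $S^d$ to $R^d$ takes equal values at some pair of antipodal points.

Let $x^0=x(\cdot;0)$. Suppose that the trajectories $x(\cdot;u)$, $u\in\mathscr U$, are not all equal. Then there are $t_*\in[0,t_1)$ and $v\in R^m$ with
$$\gamma:=f(t_*,x^0_{t_*},v)-f(t_*,x^0_{t_*},0)\ne0,$$
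for otherwise $x^0$ would solve (1) for every control.

Let $I=[t_*,t_*+\alpha]$, where $2\alpha\le\min(r,t_1-t_*)$. Consider controls that vanish outside $I$ and take values in the segment from $0$ to $v$. For small $\alpha$ they belong to $\mathscr U$. Their trajectories lie in $\mathscr Y$, so $|x_t-x^0_{t_*}|_\infty\le K\alpha^{1/2}$ on $I$. Let $\Delta=x^+-x^-$ be the difference of the trajectories for two such controls $u^+,u^-$. By (H1), almost everywhere on $I$,

$$\dot\Delta=\gamma+o(1)\ \text{ where }(u^+,u^-)=(v,0),\qquad \dot\Delta=-\gamma+o(1)\ \text{ where }(u^+,u^-)=(0,v).\tag{14}$$

The terms $o(1)$ tend to zero with $\alpha$, uniformly in the controls. In the proofs below, $\alpha$ is fixed and small, independently of the model and its dimension. In particular, these terms are at most $|\gamma|/2$.

**Theorem 4.1.** *Consider a system of class I whose trajectories $x(\cdot;u)$, $u\in\mathscr U$, are not all equal. There is $c>0$ such that:*

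*(a) every model of dimension $d$ has $E_z\ge c/d$;*

*(b) the averaging model has $E_z\ge cN^{-1/2}$.*

**Proof:** (a) Divide $I$ into $2d$ cells of length $\ell=\alpha/(2d)$. Identify $S^d$ with the unit sphere in the space of real polynomials of degree at most $d$. For $a\in S^d$, at least $d$ of the numbers $a(1),\dots,a(2d)$ are nonzero. The $d$th largest of their moduli is a positive continuous function of $a$, so it has a positive minimum $\epsilon$. On the $j$th cell put
$$u^a=\tfrac12\big(1+\mathrm{sat}_1(a(j)/\epsilon)\big)v .$$

By the Borsuk–Ulam theorem, there is $a$ such that $u^+=u^a$ and $u^-=u^{-a}$ give the same model state at time $t_*+\alpha$. On at least $d$ cells, which we call *good*, one of the alternatives in (14) holds throughout. On a good cell $\gamma\cdot\Delta$ is monotone, with slope of modulus at least $|\gamma|^2/2$. Therefore

$$\int_I|\Delta|\ge cd\ell^2\ge c/d .\tag{15}$$

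The two true states at time $t_*+\alpha$ are thus at least $c/d$ apart in $Z$, while the two outputs coincide.

(b) Divide $I$ into an even number of cells of length $\ell$. Let $(u^+,u^-)$ alternate between $(v,0)$ and $(0,v)$, and put $\zeta(s)=\sin(\pi(s-t_*)/\ell)$. By (14), $\int_I(\gamma\cdot\dot\Delta)\zeta\ge c$.

In case (A), $q'=\dot w_j$ on $I_j$ and $[\dot q]_j=\dot w_{j-1}-\dot w_j$. By (11) and the Cauchy–Schwarz inequality, there is a time $t\in[t_*+\alpha,t_*+2\alpha]$ at which the derivatives of both readouts $q^\pm(t)$ have total variation at most $CN^{1/2}$.

Put $\hat\Delta(s)=(q^+-q^-)(t,s-t)$ for $s\in I$. Both $\zeta$ and its primitive from $t_*$ vanish at the ends of $I$, and the primitive is $O(\ell)$. Integration by parts gives
$$c\le\int_I\Big(\gamma\cdot\frac{d\hat\Delta}{ds}\Big)\zeta-\int_I\gamma\cdot(\Delta-\hat\Delta)\,\dot\zeta\le CN^{1/2}\ell+CE_z/\ell .$$
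Take $2\lceil AN^{1/2}\rceil$ cells, with $A$ a large constant. The first term on the right is then at most $c/2$, and (b) follows. ∎

Together with Theorem 3.3, this shows that the optimal order of $E_z$ is $d^{-1}$ for every such system. In class II, the Legendre model attains it, and the averaging model has exact order $d^{-1/2}$.

The trajectory error can be smaller than $E_z$. The next theorem bounds it from below when the effect of the control passes through a delay.

**Theorem 4.2.** *Consider a system of class I with $f(t,\psi,v)=F(t,\psi(0),\psi(-r),v)$, where $F$ is $C^2$. Suppose that $\gamma\ne0$ for some $v$ and some $t_*\in[0,t_1-r)$. Put*
$$\Psi(\bar v)=\partial_3F(t_*+r,x^0(t_*+r),x^0(t_*),\bar v).$$

*(a) If $\Psi(0)\gamma\ne0$, every model of dimension $d$ has $E_x\ge c/d^2$.*

*(b) If $\Theta=\Psi(\bar v)-\Psi(0)$ is invertible for some $\bar v$, every model of dimension $d$ has $E_x\ge c/d$.*

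**Proof:** Require also $\alpha\le t_1-r-t_*$, and take the pair $u^\pm$ from the proof of Theorem 4.1(a). Add to both controls the same function $\omega$, supported in $I+r$ and with values in $\{0,\bar v\}$. In case (a), take $\omega=0$.

For small $\alpha$ the new controls lie in $\mathscr U$. Their trajectories are uniformly Lipschitz on $[0,t_1]$ and, by Gronwall's inequality, within $C\alpha$ of $x^0$. These constants do not depend on $\alpha$. The restriction of $\Delta$ to $I$ does not depend on $\omega$.

The model states coincide after $t_*+\alpha$, so $|\Delta|\le2E_x$ on $I+r$. For almost every $s\in I$,
$$\dot\Delta(s+r)=\Psi_\omega(s)\Delta(s)+O(E_x),$$
where
$$\Psi_\omega(s)=\int_0^1\partial_3F\big(s+r,x^+(s+r),x^-(s)+\vartheta\Delta(s),\omega(s+r)\big)d\vartheta=\Psi(\omega(s+r))+O(\alpha).$$
Consequently, for every subinterval $I'$ of $I$,

$$\Big|\int_{I'}\Psi_\omega\Delta\Big|\le CE_x .\tag{16}$$

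(a) The function $\Psi_0$ is uniformly Lipschitz, and $|\Delta|\le C\alpha$. On a good cell, the derivative of $\Psi_0\Delta$ is therefore $\pm\Psi(0)\gamma+o(1)$, with a fixed sign. For small $\alpha$, the integrals of $\Psi_0\Delta$ over the two halves of that cell differ by at least $c\ell^2$. Now apply (16).

(b) Choose a coordinate $i$ with $\int_I|(\Theta\Delta)_i|\ge c_1\int_I|\Delta|$, where $c_1=1/(n\|\Theta^{-1}\|)$. Use (16) twice: first with $\omega(s+r)=\bar v$ exactly where $(\Theta\Delta(s))_i>0$, and then with $\omega(s+r)=\bar v$ exactly on the rest of $I$. Subtraction gives
$$CE_x\ge\int_I|(\Theta\Delta)_i|-C\alpha\int_I|\Delta|\ge(c_1-C\alpha)\int_I|\Delta| .$$
For small $\alpha$, (15) completes the proof. ∎

**Example 4.1.** The optimization examples of Ref. 1 use the equations
$$\dot x=\sin x+x(t-1)+u,\qquad \dot x=x\sin x+x(t-1)+u$$
on $[0,2]$. Both are of class III and satisfy Theorem 4.2(a). By Theorem 3.3, their optimal trajectory error has exact order $d^{-2}$.

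The equation $\dot x=x(t-1)u$, with $\phi=1$ and $t_1=2$, is of class II and satisfies Theorem 4.2(b). Its optimal trajectory error has exact order $d^{-1}$. These examples give the lower bounds in the last column of the table and in its central entry.

**Example 4.2.** For the remaining entries, take $n=m=2$, $r=2$, $\nu=1$, $t_1=3$, $\phi=0$ and $\rho=2$. Numerical subscripts on $x$, $u$ and $q$ now denote components. Couple $\dot x_1=u_1$ with one of the equations
$$\text{(I)}\ \ \dot x_2=(t-\tfrac32)^+\max_{-2\le\theta\le0}|x_1(t+\theta)|,\qquad \text{(II)}\ \ \dot x_2=x_1(t-2)u_2,\qquad \text{(III)}\ \ \dot x_2=x_1(t-2).$$
These systems are of classes I, II and III, respectively. Systems (I) and (III) are linear for $t\le1$, so a linear scheme has a state $w(1)$ that is affine in $u$.

**Theorem 4.3.** *(a) Every model of dimension $d$ for which $w(1)$ is affine in $u\in\mathscr U$ has $E_x\ge cd^{-1/2}$ on system (I) and $E_x\ge cd^{-3/2}$ on system (III).*

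*(b) For large $N$, the averaging model has $E_x\ge cN^{-1/4}$, $E_x\ge cN^{-1/2}$ and $E_x\ge cN^{-3/4}$ on systems (I), (II) and (III), respectively.*

**Proof:** Fix $\beta\in C_c^\infty(0,1)$ with $\|\beta''\|_{L_2}=1$. For a unit vector $a\in R^M$ and $\ell=1/M$, put
$$Y(s)=\ell^{3/2}\sum_{j=1}^Ma_j\,\beta(s/\ell-j+1),\qquad u_1=\ddot Y .$$
Then $\|u_1\|_{L_2}=1$, and $x_1=\dot Y$ is supported in $[0,1]$. With $a^*=\max_j|a_j|$ and positive constants depending only on $\beta$,

$$\sup|x_1|=c_1\ell^{1/2}a^*,\qquad \|x_1\|_{L_2}=c_2\ell,\qquad \sup|Y|=c_3\ell^{3/2}a^* .\tag{17}$$

In (I) and (III) take $u_2=0$. In (II) take $u_2(t)=x_1(t-2)/\|x_1\|_{L_2}$. These controls lie in $\mathscr U$, and the solutions satisfy

$$\text{(I)}\ \ x_2(2)=\tfrac18\sup|x_1|,\qquad \text{(II)}\ \ x_2(3)=\|x_1\|_{L_2},\qquad \text{(III)}\ \ x_2(2+s)=Y(s),\ \ 0\le s\le1 .\tag{18}$$

(a) Take $M=2d$. The difference between the state $w(1)$ for the control above and for the zero control is given by a linear map from $R^{2d}$ to $R^d$. Let $P$ be the orthogonal projection onto its kernel. The trace of $P$ is at least $d$, so some diagonal entry $P_{jj}$ is at least $1/2$.

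Normalizing the $j$th column of $P$ gives a unit vector $a$ in the kernel with $a^*\ge2^{-1/2}$. For $t\ge1$ the model has the same output for this control as for the zero control. The assertions follow from (17) and (18).

(b) For large $N$ the truncation is inactive, so $\hat x_1=x_1$. The nodal values of $q_1$ are the convolutions of $x_1$ with the kernels
$$\Gamma_j(s)=\lambda\exp(-\lambda s)\frac{(\lambda s)^{j-1}}{(j-1)!},\qquad \lambda=N/2 .$$
By Stirling's formula, Poisson probabilities with mean $\lambda s$ are at most $C(\lambda s)^{-1/2}$. So $\Gamma_j\le CN^{1/2}$ on $[1/2,\infty)$. Since $\Gamma_j$ is unimodal, its variation on that interval is also at most $CN^{1/2}$.

For $t\ge3/2$ we have $q_1(t,0)=0$ and $q_1(t,\theta_j)=\int_0^1\dot\Gamma_j(t-s)Y(s)\,ds$. Taking $M=\lceil AN^{1/2}\rceil$, we obtain
$$|q_1(t)|_\infty\le CN^{1/2}\ell^{3/2}a^*\le CA^{-1}\ell^{1/2}a^*,\qquad t\ge\tfrac32,$$
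with $C$ independent of $A$. We apply this to the three systems.

- In (I), take $a=(1,0,\dots,0)$. Then $|\hat x_2(2)|\le CA^{-1}\ell^{1/2}$.
- In (II), take all $a_j=M^{-1/2}$. Then $|\hat x_2(3)|\le CA^{-1}\ell$.
- In (III), take $a=(1,0,\dots,0)$. Then the oscillation of $\hat x_2$ on $[2,2+\ell]$ is at most $CA^{-1}\ell^{3/2}$.

Fix $A$ large and compare with (17) and (18). The errors are at least $c\ell^{1/2}$, $c\ell$ and $c\ell^{3/2}$, respectively, and $\ell$ has order $N^{-1/2}$. ∎

## 5. Concluding Remarks

For the systems of Ref. 1 with $H^1$ initial data and a trajectory that depends on the control, a uniform error $\epsilon$ in $Z$ requires dimension of order $\epsilon^{-2}$ with the averaging scheme. Dimension of order $\epsilon^{-1}$ is both necessary and sufficient when the scheme may be chosen freely. These orders persist when discrete delays enter the nonlinearity or multiply the control.

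For the trajectory error, nonlinear models can be better even when the FDE is linear. On system (III) of Example 4.2, the best linear model has order $d^{-3/2}$, while the adaptive model has order $d^{-2}$.

The results have some limits. The adaptive memory is built for a prescribed horizon and control bound, and its vector field is locally Lipschitz but not smooth. The lower bounds concern a whole ball of controls. An optimal control is often smoother than a general element of that ball, so the optimal values in a particular problem may converge faster than Remark 3.2 guarantees.
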